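# The Noise Floor of Differentiable Sparsity: Optimal Structured Pruning under SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth overparameterizations such as $D$-Gating turn weight decay into a structured sparsity penalty, so that stochastic gradient descent (SGD) can remove whole groups of weights. We determine when this works at a finite learning rate, for all smooth parametrizations at once. With learning rate $\eta$ and gradient variance $\sigma^2$ per coordinate, removal of an irrelevant group is guaranteed only if the weight decay exceeds a multiple of $\eta\sigma^2$. We call this multiple the noise floor. For a group of size $p$, the lowest floor among all parametrizations of the group lasso with $N$ parameters is, up to absolute constants,
$$\sqrt{\frac pk\log\frac{2p}{k}},\qquad k=\min\{p,\lceil\log N\rceil\}.$$
Thus a single scalar gate, whose floor has order $\sqrt p$, is optimal up to a constant among all parametrizations of polynomial size. A floor independent of $p$ costs exponentially many parameters. For the single gate under bounded isotropic noise, we find the exact small-step threshold, asymptotically $0.338\,\eta\sigma^2\sqrt p$, and extend it to learning rate schedules. Deeper gating has no floor, but at a constant learning rate it eventually loses informative groups too.

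## 1 Introduction

Pruning a neuron, filter or attention head requires many weights to vanish together. The group lasso achieves this through a kink at the origin, which stochastic methods handle poorly. A proximal step leaves zero whenever the sampled gradient has norm above the penalty strength $\lambda$. With $p$ coordinates of variance $\sigma^2$, staying at zero therefore requires $\lambda\ge\sigma\sqrt p$, however small the learning rate.

**Smooth parametrizations.** Kolb, Frost, Bischl and Rügamer [1] avoid the kink by writing a group as $w=\omega\prod_{d<D}\gamma_d$, with a vector $\omega$ and scalar gates $\gamma_d$, and applying weight decay to the factors. They show that this $D$-Gating objective has the local minima of the $L_{2,2/D}$-penalized loss, and that gradient flow balances the factors. They leave open what SGD does with large learning rates or schedules. A footnote to their proof of Lemma 4 points to the difficulty: discrete steps preserve the balance between two scalars, but not between a scalar and a vector. We show that this reflects an obstruction shared by every smooth parametrization of the group lasso.

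> **Research question:** How much gradient noise can a differentiable structured sparsity method tolerate, and how many parameters does greater tolerance cost?

### 1.1 Related literature

**Differentiable sparsity.** Inducing sparsity by penalizing factors goes back to Grandvalet [2] and Hoff [3], and was developed in [1, 4, 5]. Many parametrizations induce the same penalty, so equivalence of minimizers cannot tell us which to use with SGD.

**Stability of pruned states.** Ziyin et al. [6] describe the stability of linearized SGD at such states by a Lyapunov exponent, and compute it for one-dimensional dynamics. There, noise attracts SGD to zero, an effect that Chen et al. [7] call stochastic collapse. Their sufficient condition in higher dimensions [7, Theorem 4.2], applied to 2-Gating, requires $\lambda>\eta\sigma^2p/2$. Ramachandran and Sra [8] note that isotropic noise alone traps only in fewer than two transverse dimensions.

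The operator used below is familiar from mean-square stability [9, 10]. Mean-square instability, however, need not prevent almost sure convergence [6]. All these works study a given parametrization. We know of no earlier lower bound that holds for all of them.

**Tools.** Our quantity $\rho$ is the squared norm of a tuple in Pisier's operator Hilbert space [11], and we bound it above by the Cauchy–Schwarz argument customary there. Our lower bound was suggested by the second-moment method for detecting a Gaussian mean [12]. Exact exponents are computed by Khasminskii's angular reduction [13].

### 1.2 Our contributions

Theorem 1 identifies the noise floor of any smooth parametrization up to an absolute constant. Theorem 2, our main result, minimizes it over all parametrizations of a given size. A new family, Hermite gating, attains the optimum. For large $p$ the tradeoff is as follows.

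| Parameters per group | Order of the best noise floor |
|---|---|
| $p+1$ (2-Gating) | $\sqrt p$ |
| $p^K$, fixed $K\ge2$ | $\sqrt{p/K}$ |
| $\exp(p^a)$, fixed $0<a<1$ | $\sqrt{p^{1-a}\log p}$ |
| $e^{p}$ or more | $1$ |

The floor is a worst case over noise distributions. Theorems 3 and 4 show that the scale $\sqrt p$ also governs every bounded isotropic noise at small learning rates. All results concern discrete, nonlinear SGD.

## 2 Problem statement

We follow one group $w\in\mathbb R^p$ inside an arbitrary model. A *parametrization* is a $C^3$ map $\phi:\mathbb R^N\to\mathbb R^p$ with $\phi(0)=0$ and Jacobian $\phi'(0)=0$. The second condition says that gradients cannot move a pruned group. Weight decay $\frac\lambda2\|\theta\|^2$ induces the penalty $\lambda\Omega(w)$, where
$$\Omega(w)=\inf\{\tfrac12\|\theta\|^2:\phi(\theta)=w\}.$$
We call $\phi$ a *group lasso parametrization* if $\Omega(w)/\|w\|\to1$ as $w\to0$. This also covers penalties that agree with the group lasso only to first order at zero, such as group SCAD and MCP.

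With $w_t=\phi(\theta_t)$, SGD reads
$$\theta_{t+1}=\beta\theta_t-\eta\,\phi'(\theta_t)^\top g_t,\qquad \beta=1-\eta\lambda,\tag{1}$$
where $g_t$ is the sampled gradient of the loss with respect to $w$. We assume $\eta,\lambda>0$ and $\eta\lambda\le\frac12$. We write $\mathbb E_t$ for expectation given the past, which includes all other parameters of the model.

**Definition 1 (Gradient noise).** The gradients have *signal* $\bar g$ and *noise level* $\sigma>0$ if, for some $L$ and whenever $\|w_t\|\le1$,
$$\|\mathbb E_tg_t-\bar g\|\le L\|w_t\|,\qquad \operatorname{Cov}_t(g_t)\preceq(\sigma^2+L\|w_t\|)I.$$
They are *bounded isotropic noise* if, for some $G,L$ and all $t$,
$$\|g_t\|\le G,\qquad\|\mathbb E_tg_t\|\le L\|w_t\|,\qquad\|\mathbb E_tg_tg_t^\top-\sigma^2I\|\le L\|w_t\|.$$
The constants do not depend on $\theta_0$.

For example, logistic regression on bounded, centered, isotropic features independent of the label gives bounded isotropic noise.

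**Definition 2 (Noise floor).** SGD *prunes* the group if, for every $r>0$,
$$\mathbb P\big(\theta_t\to0\text{ and }\sup_t\|\theta_t\|\le r\big)\to1\quad\text{as }\theta_0\to0.$$
The *noise floor* $\mathfrak F(\phi)$ is the supremum of $\lambda/(\eta\sigma^2)$ over all $\eta,\lambda,\sigma$ for which SGD fails to prune under some gradients with signal $0$ and noise level $\sigma$. It is $0$ if there is no such failure.

This asks very little of a method. The group is irrelevant and already nearly zero, and SGD only has to finish removing it.

## 3 Differentiable structured sparsity via Hermite gating

### 3.1 The quadratic part of a parametrization

Let $A_i=\nabla^2\phi_i(0)$ and $A(u)=\sum_iu_iA_i$. We call $\phi$ *quadratic* if $\phi_i(\theta)=\frac12\theta^\top A_i\theta$. In general,
$$\phi'(\theta)^\top g=A(g)\theta+O(\|\theta\|^2\|g\|).$$

**Lemma 1 (Spectral form of the penalty).** If the ratio of $\Omega$ to a norm tends to $1$ at zero, then $\lambda_{\max}(A(u))$ is the dual norm of $u$. Conversely, a quadratic $\phi$ with $\lambda_{\max}(A(u))=\|u\|$ for all $u$ has $\Omega(w)=\|w\|$.

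Define
$$\mathcal S(X)=\sum_iA_iXA_i,\qquad\rho=\rho(\phi)=\Big\|\sum_iA_i\otimes A_i\Big\|.$$
The map $\mathcal S$ is self-adjoint for the Frobenius inner product, with norm $\rho$. The Perron–Frobenius theorem for positive maps [14] gives $Q\succeq0$ with $\|Q\|=1$ and $\mathcal S(Q)=\rho Q$. For $q(\theta)=\theta^\top Q\theta$, this means
$$\sum_iq(A_i\theta)=\rho\,q(\theta),\qquad\text{and hence}\qquad q(A(g)\theta)\le\rho\|g\|^2q(\theta).\tag{2}$$
Any positive definite eigenmatrix of $\mathcal S$ also has eigenvalue $\rho$, since it is not orthogonal to $Q$. For 2-Gating, $\theta=(\gamma,\omega)$ and $A_i=e_0e_i^\top+e_ie_0^\top$. The eigenmatrix $\operatorname{diag}(\sqrt p,I_p)$ gives $\rho=\sqrt p$.

### 3.2 Gating by polynomials

**Definition 3 (Hermite gating).** Let $\xi\sim\mathcal N(0,I_p)$. The parameter $\theta$ is a polynomial of degree at most $m$ on $\mathbb R^p$, stored through its $\binom{p+m}{m}$ orthonormal Hermite coefficients. Set
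$$\phi(\theta)=\frac{\mathbb E[\xi\,\theta(\xi)^2]}{2b_m},\qquad b_m=\max_{\|\theta\|=1}\mathbb E[\xi_1\theta(\xi)^2].$$

For $m=1$ and $\theta(\xi)=\gamma+\omega^\top\xi$, this is 2-Gating: $\phi(\theta)=\gamma\omega$.

**Lemma 2.** For $1\le m\le p$, Hermite gating has $\Omega(w)=\|w\|$ and $\rho\le5\sqrt{p/m}$.

## 4 Theoretical results

All proofs are in Appendix A.

### 4.1 The noise floor of a parametrization

**Theorem 1 (Characterization of the floor).** There is an absolute constant $c_0>0$ such that every parametrization satisfies $c_0\rho\le\mathfrak F(\phi)\le\rho$. More precisely:

(i) Suppose the gradients have signal $\bar g$ and noise level $\sigma$. If $\lambda>\|A(\bar g)\|+\eta\sigma^2\rho$, then SGD prunes the group. If also $\bar g=0$, then for every $H>1$ and all small enough $\theta_0\ne0$,
$$\mathbb P\big(\sup_t\|\theta_t\|\ge H\|\theta_0\|\big)\le8\sqrt N/H^2.$$

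(ii) If $\lambda\le c_0\eta\sigma^2\rho$, then SGD fails to prune on a least-squares problem with noise level $\sigma$ whose features are independent of the label. For quadratic $\phi$, moreover, $\mathbb P(w_t\to0)=0$ for almost every $\theta_0$.

For a group lasso parametrization, $\|A(\bar g)\|=\|\bar g\|$. Part (i) is then the usual condition $\lambda>\|\bar g\|$ for a zero group, with a margin for noise.

### 4.2 The optimal tradeoff between noise and overhead

**Theorem 2 (Optimal noise floor).** Let $N\ge p+1$, $k=\min\{p,\lceil\log N\rceil\}$ and
$$\Phi(p,N)=\sqrt{\frac pk\log\frac{2p}{k}}.$$
Every group lasso parametrization with at most $N$ parameters has $\rho\ge\Phi(p,N)/26$. Some Hermite gating with at most $N$ parameters has $\rho\le C\,\Phi(p,N)$, where $C$ is absolute. Consequently,
$$\frac{c_0}{26}\,\Phi(p,N)\le\inf_\phi\mathfrak F(\phi)\le C\,\Phi(p,N).$$

Improving on 2-Gating by a factor $p^\varepsilon$ thus requires at least $\exp(cp^{2\varepsilon})$ parameters per group. For 2-Gating itself, the guarantee is global.

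**Corollary 1 (Global pruning).** Suppose that $\langle w_t,\mathbb E_tg_t\rangle\ge0$ and $\mathbb E_tg_tg_t^\top\preceq\sigma^2I$ for all $t$. If $\lambda\ge\eta\sigma^2\sqrt p$, then 2-Gating satisfies
$$\mathbb E\|\theta_t\|^2\le\sqrt p\,(1-\eta\lambda/2)^t\|\theta_0\|^2$$
from every initialization, and $\theta_t\to0$ almost surely.

The hypotheses hold in a linear model with a convex $\sigma$-Lipschitz loss, for any centered isotropic feature block independent of the label and the other features.

A similar obstruction applies to low-rank penalties.

**Corollary 2 (Nuclear norm).** Every parametrization inducing the nuclear norm on $d\times d$ matrices has $\rho\ge d/(e\lceil\log N\rceil)$. The factorization $UV^\top$ has $\rho=d$.

### 4.3 Optimization dynamics under bounded noise

The example behind Theorem 1(ii) has rare large labels. We now fix any bounded isotropic noise and let the learning rate be small. Put $\kappa_1=-\frac12$, and for $p\ge2$ put
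$$\kappa_p=\frac{p-2}{2}\int_{-1}^1z^2\pi_p(z)\,dz,\qquad\pi_p(z)\propto(1-z^2)^{-\frac{p+1}2}\exp\Big(-\frac{p-1}{2(1-z^2)}\Big),$$
where $\pi_p$ is a probability density.

**Theorem 3 (Exact threshold and schedules).** Consider 2-Gating under bounded isotropic noise, with $\lambda\le1$ and $\theta_0\ne0$. For each $\varepsilon>0$ there are $\eta_0,C>0$, depending only on $\varepsilon,p,\sigma,G$, with the following property. For every deterministic schedule $\eta_t\le\eta_0$ and all $t$,
$$\Big|\log\frac{\|\theta_t\|}{\|\theta_0\|}-\sum_{s<t}\big[\log(1-\eta_s\lambda)+\kappa_p\sigma^2\eta_s^2\big]\Big|\le\sum_{s<t}\big(\varepsilon\eta_s^2+CL\eta_s\|w_s\|\big)+Z,\tag{3}$$
where $\mathbb P(Z>z)\le Ce^{-z/C}$. For constant $\eta\le\eta_0$:

- if $\lambda>(\kappa_p\sigma^2+2\varepsilon)\eta$, then SGD prunes the group;
- if $\lambda<(\kappa_p\sigma^2-2\varepsilon)\eta$, then $\mathbb P(w_t\to0)=0$.

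Finally, $\kappa_p/\sqrt p\to\Gamma(3/4)/\Gamma(1/4)\approx0.338$.

For a schedule, what matters is the comparison of $\lambda\sum_s\eta_s$ with $\kappa_p\sigma^2\sum_s\eta_s^2$. To leading order, noise promotes sparsity for $p=1$, is neutral for $p=2$, and opposes it for $p\ge3$.

The scale $\sqrt p$ persists for other parametrizations. Call $\phi$ *equivariant* if $\phi(U_O\theta)=O\phi(\theta)$ for some continuous orthogonal representation $O\mapsto U_O$ of $O(p)$. Hermite gating is equivariant.

**Theorem 4 (Polynomial overhead under bounded noise).** For every integer $K\ge2$ there are $c_K>0$ and $p_K$ with the following property. Let $p\ge p_K$, let $\phi$ be a group lasso parametrization with $N\le p^K$, and fix any bounded isotropic noise. For all small enough $\eta$ and all $\lambda\le c_K\eta\sigma^2\sqrt p$:

(i) If $\theta_0$ is uniform on a small enough sphere about zero, then $\sup_t\|\theta_t\|\ge p^K\|\theta_0\|$ with probability at least $1-2/p$.

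(ii) If $\phi$ is quadratic and equivariant, then $\mathbb P(\theta_t\to0)=0$ for almost every $\theta_0$.

By contrast, when $\lambda>\eta\sigma^2\rho$, Theorem 1 bounds the probability in (i) by $8p^{-3K/2}$.

### 4.4 Deeper gating

For $D\ge3$, $D$-Gating has $A=0$, so its floor is zero. But Theorem 1(i) then applies to every signal, and informative groups are at risk too.

**Proposition 1 (Collapse at constant learning rate).** Let $A=0$. Run (1) on least squares with fresh samples $x\sim\mathcal N(0,I_p)$ and $y=x^\top w^\star+\zeta$, where $\zeta$ is independent Gaussian noise. For every $w^\star$ and $\theta_0$, almost surely either $\theta_t\to0$ or $\|\theta_t\|\to\infty$.

## 5 Discussion

Parametrizations that induce the same penalty can behave differently under SGD. For the group lasso, a pruning guarantee with polynomial overhead requires $\eta\sigma^2\lesssim\lambda/\sqrt p$. The single gate of [1] already achieves this order.

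**Limitations and future work.** The sharp dependence on $N$ is a worst case over noise distributions. For fixed bounded noise and non-equivariant parametrizations, we prove large amplification but not failure to converge, and the constants $c_K$ are very small. Momentum, Adam and the fluctuations of retained groups are not covered. We report no experiments.

## A Missing proofs

We use two published results.

**(CW)** [15]. If $x$ is uniform on a convex body and $f\ne0$ is a polynomial of degree at most $d$, then $\mathbb P(|f(x)|\le\epsilon\,\mathbb E|f(x)|)\le Cd\,\epsilon^{1/d}$, with $C$ absolute. In particular, for $d\le4$, the variable $\log(|f|/\mathbb E|f|)$ has bounded second moment and mean at least $-C_0$, with $C_0$ absolute.

**(FK)** [16; 17, Chapter 4]. Let $M^{(n)}$ be a product of $n$ i.i.d. invertible matrices with $\mathbb E\log^+\|M^{\pm1}\|<\infty$ and no common invariant subspace other than the trivial ones. Then $n^{-1}\log\|M^{(n)}\|$ converges in $L^1$ to a constant $\Lambda$, and $n^{-1}\mathbb E\log\|M^{(n)}v\|\to\Lambda$ uniformly over unit vectors $v$.

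Let $\Pi_\ell$ project onto the Hermite polynomials of degree $\ell$ in $L^2(\mathcal N(0,I_p))$. Multiplication by $\xi_i$ equals $a_i+a_i^*$, where $a_i=\partial_i$ lowers the degree by one. The usual commutation relations give
$$\sum_ia_i^*\Pi_{\ell-1}a_i=\ell\,\Pi_\ell,\qquad\sum_ia_i\Pi_\ell a_i^*=(p+\ell-1)\Pi_{\ell-1}.\tag{4}$$
We also write $\mathcal Lf(\theta)=\frac12\sum_i\nabla^2f(\theta)[A_i\theta,A_i\theta]$.

### A.1 Proof of Lemmas 1 and 2

Let $\nu$ be the dual norm of $u$. As $\theta\to0$, we have $\langle u,\phi(\theta)\rangle\le(\nu+o(1))\|\theta\|^2/2$, so $\lambda_{\max}(A(u))\le\nu$. Choose $v$ of norm one with $\langle u,v\rangle=\nu$. For $s\downarrow0$ there are $\theta_s$ with $\phi(\theta_s)=sv$ and $\|\theta_s\|^2/2=s+o(s)$. Then $s\nu=\frac12\theta_s^\top A(u)\theta_s+o(s)$, which gives equality.

For the converse, the hypothesis implies $\|\phi(\theta)\|\le\|\theta\|^2/2$. If $u$ is a unit vector and $\theta$ is a top eigenvector of $A(u)$, then $\langle u,\phi(\theta)\rangle=\|\theta\|^2/2$. Hence $\phi(\theta)=u\|\theta\|^2/2$. This proves Lemma 1.

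For Hermite gating, rotation invariance gives $\lambda_{\max}(A(u))=\|u\|$. Testing with the normalized sum of the Hermite polynomials of degrees $m-1$ and $m$ in $\xi_1$ gives $b_m\ge\sqrt m$. Write $A_i=C_i+C_i^\top$, where $C_i$ is the restriction of $a_i/b_m$. By (4),
$$\sum_iC_i^\top C_i\preceq I,\qquad\sum_iC_iC_i^\top\preceq(2p/m)I.$$
Apply the inequality $\|\sum_iX_i\otimes Y_i\|^2\le\|\sum_iX_iX_i^\top\|\,\|\sum_iY_i^\top Y_i\|$. It bounds $\sum_iC_i\otimes C_i$ and its transpose by $\sqrt{2p/m}$. It bounds $\sum_iC_i^\top\otimes C_i$ and its transpose by $1$. Thus $\rho\le2\sqrt{2p/m}+2\le5\sqrt{p/m}$. ∎

### A.2 Proof of Theorem 1

**Part (i).** Put $\Delta=\lambda-\|A(\bar g)\|$, $B=\beta I-\eta A(\bar g)$ and $\mathcal T(X)=BXB+\eta^2\sigma^2\mathcal S(X)$. As an operator for the Frobenius norm,
$$\|\mathcal T\|\le(1-\eta\Delta)^2+\eta^2\sigma^2\rho\le1-\eta\Delta/2.$$
With $s=1-\eta\Delta/4$, define $P=\sum_{j\ge0}s^{-j}\mathcal T^j(I)$. Then $P\succeq I$, $\mathcal T(P)\preceq sP$ and $\|P\|\le4\sqrt N/(\eta\Delta)$.

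Let $V(\theta)=\theta^\top P\theta$. The matrix $(\theta^\top A_iPA_j\theta)_{ij}$ is positive semidefinite, so Definition 1 gives
$$\mathbb E_tV(\theta_{t+1})\le\theta_t^\top\mathcal T(P)\theta_t+O(\|\theta_t\|^3)\le(1-\eta\Delta/8)V(\theta_t)$$
whenever $\|\theta_t\|\le r$, for all small $r$. By the maximal inequality for nonnegative supermartingales, SGD leaves this ball with probability at most $\operatorname{cond}(P)\|\theta_0\|^2/r^2$. Otherwise it converges to zero almost surely, by the geometric decay.

If $\bar g=0$, then $P\succeq\sum_j\beta^{2j}I\succeq I/(2\eta\lambda)$. Hence $\operatorname{cond}(P)\le8\sqrt N$, and the maximal inequality gives the stated bound.

**Part (ii), Step 1: positive drift.** Let $x$ be uniform on $[-\sqrt3,\sqrt3]^p$. Independently, let $y=b$ with probability $\eta\lambda$ and $y=0$ otherwise, where $b^2=\sigma^2/(\eta\lambda)$. The least-squares gradient $g=(x^\top w-y)x$ has signal $0$ and noise level $\sigma$.

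Fix $w$, and fix $\theta$ with $q(\theta)>0$. For either value of $y$,
$$f(x)=q(\beta\theta-\eta A(g)\theta)/q(\theta)$$
is a nonnegative polynomial of degree at most $4$ with $f(0)=\beta^2$. By (2), the following hold uniformly in $\theta$ for small $\|w\|$:

- For $y=0$, we have $\log f=2\log\beta+O(\|w\|)\ge-4\eta\lambda$.
- For $y=b$, we have $\mathbb E_xf=\beta^2+\eta^2b^2\rho+O(\|w\|)\ge\eta\sigma^2\rho/\lambda\ge1/c_0$.

Take $c_0=e^{-C_0-5}$. Then (CW) yields
$$\mathbb E\log f\ge\eta\lambda\big(\log(1/c_0)-C_0-4\big)=\eta\lambda,\tag{5}$$
and $\log f$ has uniformly bounded second moment.

**Step 2: quadratic $\phi$.** Almost every $\theta_0$ has $q(\theta_0)>0$. Since $f$ is a nonzero polynomial, $q(\theta_t)$ then stays positive almost surely. By (5) and the martingale strong law, $q(\theta_t)\to\infty$ almost surely on the event $\{w_t\to0\}$.

Given $y=b$, the vector $w_{t+1}$ is a polynomial in $x$ of degree at most $4$. Its linear part has trace
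$$\beta\eta b\sum_i\|A_i\theta_t\|^2\ge\beta\eta b\rho\,q(\theta_t).$$
Norms on this finite-dimensional space of polynomials are equivalent, so $\mathbb E_x\|w_{t+1}\|^2\ge c\,q(\theta_t)^2$. By (CW), the conditional probability of $\|w_{t+1}\|\ge1$ is at least $\eta\lambda/2$ once $q(\theta_t)$ is large. The conditional Borel–Cantelli lemma gives $\mathbb P(w_t\to0)=0$.

**Step 3: general $\phi$.** Let $M^{(n)}$ be a product of $n$ independent copies of $\beta I+\eta yA(x)$. These factors are bounded. Applying (CW) to their determinant shows that the norms of their inverses have a finite moment of some positive order.

Since the $A_i$ are symmetric, $\mathbb R^N$ splits orthogonally into minimal subspaces invariant under all of them. Result (FK) applies on each. Let $\Lambda$ be the largest exponent, $E$ the sum of the subspaces attaining it, and $F=E^\perp$. Equation (5) at $w=0$ gives $\Lambda\ge\eta\lambda/2$.

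We can therefore fix $n$ such that $M=M^{(n)}$ satisfies
$$\mathbb E\log\frac2{\|Mu\|}\le-1,\qquad\mathbb E\log\frac{2\|Mv\|}{\|Mu\|}\le-1$$
for all unit vectors $u\in E$ and $v\in F$. Both logarithms have uniformly bounded exponential moments of small order. Hence there are $\alpha,s\in(0,1)$ with
$$\mathbb E\Big(\frac2{\|Mu\|}\Big)^\alpha\le s,\qquad\mathbb E\Big(\frac{2\|Mv\|}{\|Mu\|}\Big)^\alpha\le s,\qquad\mathbb E\|Mu\|^\alpha\ge\frac1s.\tag{6}$$
The third bound follows from the first by Jensen's inequality.

Start from $\theta_0\in E\setminus\{0\}$ and observe SGD every $n$ steps. While $\|\theta\|\le r$, the next observation is $\theta'=M\theta+\delta$ with $\|\delta\|\le C\|\theta\|^2$. Declare a *failure* if $\|\delta\|>\|M\theta_E\|/2$ or $\|\theta'_F\|>\|\theta'_E\|$. Stop at the first failure or when $\|\theta\|>r$.

Put $U=\|\theta_E\|^\alpha$. Put $X=(\|\theta_F\|/\|\theta_E\|)^\alpha$, except that $X=1$ at a failure. In all cases,
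$$X'\le\Big(\frac{2\|M\theta_F\|}{\|M\theta_E\|}\Big)^\alpha+\Big(\frac{2\|\delta\|}{\|M\theta_E\|}\Big)^\alpha.$$
Before stopping, $\|\delta\|\le2C\|\theta_E\|^2$. For small $r$, (6) therefore gives
$$\mathbb EX'\le X+C_1U,\qquad\mathbb EU'\ge(1+c_1)U,\qquad\mathbb E[1/U';\text{ no failure}]\le s/U,$$
with $c_1,C_1>0$ independent of $r$.

Since $U\le r^\alpha$ before stopping, the third inequality forces almost sure stopping. The first two make $X-(C_1/c_1)U$ a supermartingale until then. It starts below zero, so a failure has probability $O(r^\alpha)$. For a small fixed $r$, SGD thus leaves the ball with probability at least $\frac12$, however small $\theta_0\in E\setminus\{0\}$ is. ∎

### A.3 Proof of Theorem 2

**Lower bound.** Adding unused coordinates, assume there are exactly $N$ parameters. For a unit top eigenvector $v$ of $A_1$,
$$\rho\ge\sum_i(v^\top A_iv)^2\ge1.$$
This settles the case $\lceil\log N\rceil>p$. Now let $k=\lceil\log N\rceil\le p$, and define the tensor
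$$T(i_1,\dots,i_{2k})=\operatorname{tr}(A_{i_1}\cdots A_{i_{2k}}).$$
Its squared Euclidean norm is $\operatorname{tr}\big(\sum_iA_i\otimes A_i\big)^{2k}\le N^2\rho^{2k}$. Cutting the list of indices at any position turns $T$ into a matrix of rank at most $N^2$. Hence, at every cut,
$$\|T\|_{\rm nuc}\le N^2\rho^k.\tag{7}$$
By Lemma 1 and Jensen's inequality,
$$p^k\le\mathbb E\|\xi\|^{2k}\le\mathbb E\operatorname{tr}A(\xi)^{2k}=\langle T,\mathbb E\,\xi^{\otimes2k}\rangle.\tag{8}$$

We split the Gaussian tensor into pieces and choose a separate cut for each. Expanding $\xi_i=a_i+a_i^*$ writes it as a sum of $4^k$ tensors
$$G(i_1,\dots,i_{2k})=\langle1,a_{i_1}^{\#}\cdots a_{i_{2k}}^{\#}1\rangle,$$
one for each choice of raising or lowering at every position. A piece vanishes unless the successive degrees form a nonnegative walk from $0$ to $0$. Let $h\in\{1,\dots,k\}$ be the maximum of this walk, and cut where it is attained.

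Then $G(\mathbf i,\mathbf j)=\langle l_{\mathbf i},r_{\mathbf j}\rangle$. Here $r_{\mathbf j}$ is the right part of the product applied to $1$, and $l_{\mathbf i}$ is the adjoint of the left part applied to $1$. Repeated use of (4) gives
$$\sum_{\mathbf i}l_{\mathbf i}l_{\mathbf i}^\top=c_l\Pi_h,\qquad\sum_{\mathbf j}r_{\mathbf j}r_{\mathbf j}^\top=c_r\Pi_h.$$
Each side follows a walk from $0$ to $h$ within $[0,h]$. Together the two walks have $k+h$ upward steps and $k-h$ downward steps. By (4), an upward step contributes a factor at most $h$, and a downward step at most $2p$. So at this cut,
$$\|G\|_{\rm op}=\sqrt{c_lc_r}\le(2ph)^{k/2}\Big(\frac h{2p}\Big)^{h/2}.\tag{9}$$

Combine (7)–(9) by duality of the nuclear and operator norms, and raise to the power $2/k$. Since $N^{4/k}\le e^4$ and $h\le k$,
$$p^2\le32e^4p\rho^2\max_{h>0}\,h\exp\Big(-\frac hk\log\frac{2p}k\Big)=\frac{32e^3p\rho^2k}{\log(2p/k)}.$$
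As $32e^3<26^2$, this proves $\rho\ge\Phi/26$.

**Upper bound.** Take the largest $m\le p$ with $\binom{p+m}m\le N$. By Lemma 2, it suffices to show $p/m\le C\Phi^2$. This is clear for $m=p$, since $\Phi^2\ge\log2$.

Otherwise put $x=p/(m+1)\ge1$ and $y=p/k\ge1$. Maximality gives $N<(2ex)^{m+1}$. Since $k\le2\log N$, we get $x\le2y\log(2ex)$. The bound $\log(2ex)\le2\sqrt x$ then gives $x\le16y^2$. Therefore
$$p/m\le2x\le4y\log(32ey^2)\le Cy\log(2y)=C\Phi^2.$$
Theorem 1 converts both bounds into bounds on $\mathfrak F$. ∎

### A.4 Proof of Corollaries 1 and 2

For 2-Gating, $\gamma'=\beta\gamma-\eta\omega^\top g$ and $\omega'=\beta\omega-\eta\gamma g$. Put $V=\sqrt p\,\gamma^2+\|\omega\|^2$. Then
$$\mathbb E_tV'=\beta^2V-2\beta\eta(\sqrt p+1)\langle w,\mathbb E_tg\rangle+\eta^2\mathbb E_t\big[\sqrt p(\omega^\top g)^2+\gamma^2\|g\|^2\big].$$
This is at most $(\beta^2+\eta^2\sigma^2\sqrt p)V\le(1-\eta\lambda/2)V$. Since $\|\theta\|^2\le V\le\sqrt p\|\theta\|^2$, Corollary 1 follows.

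For Corollary 2, let $k=\lceil\log N\rceil$ and $u=ab^\top$, with $a,b$ independent uniform unit vectors. Lemma 1 gives $\lambda_{\max}(A(u))=1$. With $T$ as above,
$$1\le\langle T,\mathbb Eu^{\otimes2k}\rangle\le N\rho^k\|\mathbb Eu^{\otimes2k}\|_2=N\rho^k\,\mathbb Ea_1^{2k}\le N\rho^k(k/d)^k.$$
This is the lower bound. For $UV^\top$, direct differentiation gives $\mathcal S(I)=dI$. ∎

### A.5 Proof of Theorem 3

**Step 1: the diffusion exponent.** The operator $\mathcal L$ generates the linear diffusion $\Theta=(\gamma,\omega)$ with
$$d\gamma=\omega^\top dB,\qquad d\omega=\gamma\,dB,$$
where $B$ is Brownian motion in $\mathbb R^p$. We claim that $t^{-1}\log\|\Theta_t\|\to\kappa_p$ almost surely from every nonzero start. For $p=1$, the coordinates $\gamma\pm\omega$ are multiples of $e^{\pm B_t-t/2}$, which proves the claim.

Let $p\ge2$. The imbalance $\mathcal I=\|\omega\|^2-\gamma^2$ satisfies
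$$d(e^t\mathcal I)=(p-1)e^t\gamma^2\,dt.\tag{10}$$
So once positive, it stays positive. While $\mathcal I\le0$, Itô's formula gives $e^t\gamma_t^2\ge\gamma_0^2e^{M_t}$ for a martingale with $d\langle M\rangle\le4\,dt$. Such a martingale either converges or is a Brownian motion run on an unbounded clock of speed at most $4$. In both cases $\int_0^\infty e^{M_t}dt=\infty$. By (10), $\mathcal I$ becomes positive almost surely.

From then on $z=\gamma/\|\omega\|$ lies in $(-1,1)$. For a scalar Brownian motion $\tilde B$,
$$dz=(1-z^2)\,d\tilde B-\Big(z+\frac{p-3}2z^3\Big)dt,\qquad d\log\|\omega\|=z\,d\tilde B+\frac{p-2}2z^2dt.$$
The scale density of $z$ is
$$(1-z^2)^{(p-3)/2}\exp\frac{p-1}{2(1-z^2)}.$$
It is not integrable at either endpoint, and the speed density is proportional to $\pi_p$. Thus $z$ is positive recurrent with invariant density $\pi_p$. The ergodic theorem and $\|\omega\|\le\|\Theta\|\le\sqrt2\|\omega\|$ prove the claim.

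**Step 2: passage to SGD.** The function $\mathcal L\log\|\theta\|$ is continuous on the sphere, and the martingale part of $\log\|\Theta_t\|$ is $o(t)$. By Step 1, this function has mean $\kappa_p$ under every stationary law of $\Theta/\|\Theta\|$. Limits of time-averaged laws are stationary, even along varying starting points. Compactness therefore gives
$$T^{-1}\,\mathbb E_\theta\log(\|\Theta_T\|/\|\theta\|)\to\kappa_p\quad\text{uniformly in }\theta\ne0.$$

Define $V(\theta)=T^{-1}\int_0^T\mathbb E_\theta\log\|\Theta_t\|\,dt$. It is smooth away from zero, because the linear flow and its inverse have all moments. It satisfies $V(c\theta)=V(\theta)+\log c$ for $c>0$. The backward equation identifies $\mathcal LV$ with the left side of the last display. Fix $T$ with $\sigma^2|\mathcal LV-\kappa_p|\le\varepsilon/3$.

By homogeneity and Taylor's formula, the increment
$$V(\theta_{t+1})-V(\theta_t)-\log(1-\eta_t\lambda)$$
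is bounded by $C\eta_t$. Its conditional mean is
$$\sigma^2\eta_t^2\mathcal LV(\theta_t)+O(\eta_t^3+L\eta_t\|w_t\|).$$
By Hoeffding's lemma and the maximal inequality, the martingale part stays within $\frac\varepsilon3\sum_{s<t}\eta_s^2+z$ for all $t$, except with probability $2e^{-z/C}$. Since $V-\log\|\cdot\|$ is bounded, (3) follows for small $\eta_0$.

**Step 3: constant learning rate.** Suppose $\lambda>(\kappa_p\sigma^2+2\varepsilon)\eta$. Then (3) gives
$$\|\theta_t\|\le\|\theta_0\|\,e^{Z-\varepsilon\eta^2t/2}$$
as long as $CL\|w_s\|\le\varepsilon\eta/2$ for all $s<t$. By induction, this holds forever when $e^Z\|\theta_0\|$ is small. So SGD prunes.

Suppose instead $\lambda<(\kappa_p\sigma^2-2\varepsilon)\eta$. For small $\eta_0$, (3) gives $\|\theta_t\|\to\infty$ on the event $\{w_t\to0\}$. Let $u_t$ be a unit vector parallel to $\omega_t$, chosen arbitrarily if $\omega_t=0$. Multiplying the two updates gives
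$$u_t^\top w_{t+1}=-\beta\eta\|\theta_t\|^2u_t^\top g_t+O(\|w_t\|).$$
On that event, therefore, $u_t^\top g_t\to0$. But the martingale strong law shows that the running mean of $(u_t^\top g_t)^2$ tends to $\sigma^2$ there. So the event has probability zero.

**Step 4: asymptotics.** Write $\pi_p(z)\propto(1-z^2)^{-1}e^{-(p-1)\psi(z^2)/2}$, where
$$\psi(y)=\log(1-y)+\frac y{1-y}=\sum_{j\ge2}(1-1/j)y^j.$$
This unnormalized density is at most $Ce^{-(p-2)z^4/4}$. By dominated convergence, the second moment of $p^{1/4}z$ tends to that of the density proportional to $e^{-u^4/4}$. The latter is $2\Gamma(3/4)/\Gamma(1/4)$. ∎

### A.6 Proof of Theorem 4

By Theorem 2, $\rho\ge c\sqrt{p/K}$ for large $p$. We will choose orthogonal projections $P_0,\dots,P_{n+1}$ commuting with $Q$, where $P_0=I$ and $n$ depends only on $K$. Put
$$Y_\ell=\theta^\top QP_\ell\theta,\qquad v_\ell=(\theta^\top QP_\ell A_i\theta)_{i\le p}.$$
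The projections will satisfy, on a suitable cone and for $0\le\ell\le n$,
$$\|v_\ell\|\le\sqrt{\rho Y_0}\big(\sqrt{Y_{\ell+1}}+\epsilon\sqrt{Y_0}\big),\qquad Y_{n+1}\le\epsilon^2Y_0,\tag{11}$$
where $\epsilon=\epsilon(p,K)\to0$ as $p\to\infty$.

**Step 1: growth under (11).** Let $d_0=1$, $d_{\ell+1}=2^{\ell+5}d_\ell^2$ and $d_*=\sum_{\ell\le n}d_\ell$. Define $W=\sum_{\ell\le n}d_\ell Y_\ell$ and $v=\sum_{\ell\le n}d_\ell v_\ell$. Then $Y_0\le W\le d_*Y_0$.

Since $\sum_\ell d_\ell^2/d_{\ell+1}\le\frac1{16}$, Cauchy–Schwarz gives $\sum_{\ell<n}d_\ell\sqrt{Y_{\ell+1}}\le\frac14\sqrt W$. Once $\epsilon\le1/(8d_*)$, (11) implies $\|v\|^2\le\rho Y_0W/4$. Also $\mathcal LW\ge\rho Y_0$ by (2). Hence
$$\mathcal L(W^{-1/2})=-\frac12W^{-1/2}\Big(\frac{\mathcal LW}W-\frac{3\|v\|^2}{W^2}\Big)\le-\frac\rho{8d_*}W^{-1/2}.$$

By (2), $W(A(g)\theta)\le d_*\rho\|g\|^2W(\theta)$, so Taylor's formula applies uniformly. On the cones used below it gives
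$$\mathbb E_tW(\theta_{t+1})^{-1/2}\le\beta^{-1}\Big(1-\frac{\eta^2\sigma^2\rho}{8d_*}+O(\eta^3+\|\theta_t\|)\Big)W(\theta_t)^{-1/2}.$$
In part (i), the remainder of $\phi$ is absorbed because $W$ is comparable to $\|\theta\|^2$ on the cone. In part (ii) there is no remainder.

Choose $c_K$ so that the hypothesis implies $\lambda\le\eta\sigma^2\rho/(32d_*)$. Take $\eta$ small, and then $\|\theta_t\|$ small. For some $s<1$,
$$\mathbb E_tW(\theta_{t+1})^{-1/2}\le s\,W(\theta_t)^{-1/2}.\tag{12}$$

**Step 2: part (i).** Let $R=p^{1/4}$ and $n=12K+20$. Let $P_\ell$ be the spectral projection of $Q$ onto $[0,R^{-\ell}]$. Use the cone $\|\theta\|^2\le R^nY_0$, on which $Y_{n+1}\le Y_0/R$.

In $v_\ell$, split the right-hand $\theta$ as $P_{\ell+1}\theta+(I-P_{\ell+1})\theta$. By (2), the first part contributes at most $\sqrt{\rho Y_\ell Y_{\ell+1}}$. Since $\|A(u)\|=\|u\|$, the second contributes at most
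$$\|QP_\ell\theta\|\,\|(I-P_{\ell+1})\theta\|\le\sqrt R\,Y_0.$$
So (11) holds with $\epsilon=\max\{R^{-1/2},\sqrt{R/\rho}\}$.

A coordinate of a uniform unit vector lies in $[-a,a]$ with probability at most $a\sqrt N$. Thus $Y_0(\theta_0)\ge p^{-K-2}\|\theta_0\|^2$ with probability at least $1-1/p$. Start from such a point, and stop when SGD leaves the cone or reaches norm $p^K\|\theta_0\|$.

Before stopping, $W^{-1/2}$ is bounded below, so (12) forces almost sure stopping. If SGD stops below the target norm, then $W\le d_*R^{-n}p^{2K}\|\theta_0\|^2$ at that time. By (12) and optional stopping, this has probability at most
$$(d_*R^{-n}p^{3K+2})^{1/2}=\sqrt{d_*}\,p^{-3/2}\le1/p.$$

**Step 3: part (ii).** We use standard facts about irreducible representations of $O(p)$ [18], for fixed $K$ and large $p$.

- Up to a determinant twist, those of dimension at most $p^K$ correspond to Young diagrams with $\ell\le K$ boxes. Their dimensions lie between $p^\ell/C_K$ and $p^\ell$. (Weyl's dimension formula increases when a column is added, so it suffices to check single columns and diagrams with at most $2K$ boxes.)
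- They are absolutely irreducible over $\mathbb R$.
- Tensoring with $\mathbb R^p$ adds or removes one box, with multiplicity one.

Averaging over $O(p)$, we may take $Q$ invariant. By (2), the kernel of $Q$ is invariant under the $A_i$, and hence so is its range. Restrict to the range. Then $B_i=Q^{1/2}A_iQ^{-1/2}$ is an equivariant family with $\sum_iB_i^\top B_i=\rho I$.

Consider the block of $B_i$ from the isotypic component of an irreducible $V$ to that of $V'$. By multiplicity one, a nonzero block has the form $J_i\otimes X$, where $X$ acts on the multiplicity spaces. By Schur's lemma and a trace computation, we can normalize so that
$$\sum_iJ_i^\top J_i=I,\qquad\sum_iJ_iJ_i^\top=\frac{\dim V}{\dim V'}I,\qquad\|X\|^2\le\rho.$$
If the block adds a box, Cauchy–Schwarz gives
$$\sum_i\langle y',(J_i\otimes X)y\rangle^2\le\frac{C_K\rho}p\|y\|^2\|y'\|^2.$$

Let $n=K$, and let $P_\ell$ project onto the components with at least $\ell$ boxes. Then $P_{n+1}=0$. Split $v_\ell$ as in Step 2. The second part maps components with at most $\ell$ boxes to components with at least $\ell$ boxes, so each of its nonzero blocks adds a box. The number of blocks is bounded in terms of $K$. Hence (11) holds on all of $\{q>0\}$, with $\epsilon=C_K'/\sqrt p$.

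Almost every $\theta_0$ has $q(\theta_0)>0$, and (2) preserves this when $\eta G\sqrt\rho<\beta$. By (12), SGD cannot remain in a small ball from any time onward, except with probability zero. ∎

### A.7 Proof of Proposition 1

By Theorem 1(i), there is $r>0$ such that SGD converges to zero with probability at least $\frac12$ from every $\|\theta\|\le r$.

Fix $R>r$. If $\|x\|$ and $|y|$ are small enough for sufficiently many consecutive steps, weight decay takes every point with $\|\theta\|\le R$ into the ball of radius $r$. This event has positive probability. So there is $c_R>0$ such that the conditional probability of converging to zero is at least $c_R$ whenever $\|\theta_t\|\le R$.

By Lévy's zero–one law, $\theta_t\to0$ almost surely on the event that $\|\theta_t\|\le R$ infinitely often. Taking the union over integers $R$ completes the proof. ∎
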